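# MINIMIZING POLYNOMIALS AND PRODUCTS OF CONVEX POLYNOMIALS OVER INTEGER POINTS IN FIXED DIMENSION: A DICHOTOMY

Claude

*Autonomous unpublished manuscript*

**Abstract.** The exact minimization of a polynomial of fixed degree over the integer points of a polytope of fixed dimension is considered. Let a class of objectives be given by a rational polynomial with parameters on an open semialgebraic domain, with rational affine changes of variables allowed. It is proved that the problem is NP-hard if members of the class can be rescaled, in the limit, to a polynomial whose minimizers form a curved arc, and is solvable in polynomial time otherwise. This condition is decidable. As an application, products of two or more positive convex polynomials are classified for all fixed degrees and every fixed dimension $n\ge2$. The problem is polynomial if one factor has degree at most three and the others are linear. For all other degree bounds it is NP-hard, even for separable factors of two variables on a rectangle.

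## 1. Introduction

Nghia, Chinh and Duong [1] looked for classes of nonconvex discrete problems that can be solved efficiently. Their candidate was the minimization of a product $f\cdot g$ of positive separable convex functions over a general supermatroid. They gave a finite algorithm that passes through the breaking points of the parametric problem $\min(f+tg)$, and tested it on quadratic factors under constraints of the tree type. They gave no polynomial bound on its running time. Behind their problem stands a wider question: which nonconvex polynomials can be minimized in polynomial time over the integer points of a polytope? In variable dimension even the continuous problem with two linear factors is NP-hard [2], so we keep the dimension fixed.

This question has been studied one class at a time. Polynomial algorithms are known for linear [3], convex [4] and concave [5] objectives. In the plane they are known for quadratic [6], cubic and homogeneous [7] polynomials. Quadratics in every fixed dimension were settled recently by Ari and Hildebrand [8] and by Wei (see [9]), and cubics are treated in [10]. On the other side, quartics in the plane are NP-hard [11], by a reduction from the quadratic congruences of Manders and Adleman [12]. On unbounded polyhedra even cubics in three variables are NP-hard [9].

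In this paper we show that, over polytopes and for fixed dimension and degree, there is only one source of hardness. It is a *curved valley*, such as that of $(y-x^2)^2$, occurring in a limit of rescaled members of the class. Every class without one is solvable in polynomial time. Every semialgebraic class with one, taken with its affine changes of variables, is NP-hard. The quadratic and cubic cases follow in a few lines and are not claimed as new. We also obtain tractable classes of arbitrarily high degree that appear to be new, among them the product of a positive cubic with any fixed number of positive linear functions. In contrast, the test problem of [1] turns out to be NP-hard with two variables.

The algorithm branches on lattice hyperplanes as in [3], and uses the dyadic slack cells of [5], which also underlie [8]. Its new part is a division of a sublevel set into polynomially many pieces, each of which has a convex hull comparable to a convex subset of the sublevel set. This division is related to Yomdin's analytic parametrizations [13] and to the decomposition of polynomial curves by Dendrinos and Wright [14]. It uses Pólya's reduction of Wronskians [15].

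Section 2 states the dichotomy. Section 3 describes the algorithm, and Section 4 proves the hardness part. Section 5 classifies products of convex polynomials.

## 2. Minimizing a polynomial of a given class over the integer points of a polytope

Fix $n$ and $d$. A *class* $\mathcal C$ is a set of pairs $(F,\Omega)$, where $F$ is a real polynomial of degree at most $d$ on $\mathbf R^n$ and $\Omega\subset\mathbf R^n$. The problem $\mathrm{IP}(\mathcal C)$ is

$$\min\{F(Tx)\ :\ x\in P\cap \mathbf Z^n\}.\tag{1}$$

Its input consists of a rational polynomial $F$, an invertible rational affine map $T$, and a rational polytope $P$ given by inequalities, all written in binary. It is promised that $T(P)\subset\Omega$ for some $(F,\Omega)\in\mathcal C$. If $\mathcal C$ is invariant under affine changes of variables, $T$ may be omitted.

We call $\mathcal C$ *semialgebraic* if
$$\mathcal C=\{(F(\theta,\cdot),\Omega_\theta):\theta\in\mathbf R^l\},$$
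where $F\in\mathbf Q[\theta,x]$ and the $\Omega_\theta$ are the fibres of an open semialgebraic subset of $\mathbf R^l\times\mathbf R^n$ defined over $\mathbf Q$. Examples are all polynomials of degree at most $d$, a single polynomial, and products of polynomials of given degrees on the region where the factors are positive.

Put $B_k=[-1,1]^k$. For $1\le k\le n$ consider the polynomials

$$\lambda\,F\circ T+\mu,\qquad \lambda>0,\quad\mu\in\mathbf R,\tag{2}$$

where $(F,\Omega)\in\mathcal C$ and $T:\mathbf R^k\to\mathbf R^n$ is any affine map with $T(B_k)\subset\Omega$. Let $\mathcal L_k$ be the closure of this set in the space of coefficients. Its members are the *limits* of $\mathcal C$. If $G\in\mathcal L_k$, $j\le n$, and an affine map $A$ sends $B_j$ into $B_k$, then $G\circ A+\mu\in\mathcal L_j$ for every $\mu$.

DEFINITION. A polynomial $G$ on $\mathbf R^k$, $k\ge2$, has a *curved valley* if $G\ge0$ on $B_k$ and its zeros in $B_k$ form the graph of a $C^3$ map $[-1,1]\to(-1,1)^{k-1}$ whose first component $h$ satisfies $h''\ne0$ everywhere. A class has a curved valley if one of its limits has one.

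THEOREM 1. *Let $n$ and $d$ be fixed.*

*a) If $\mathcal C$ has no curved valley, then $\mathrm{IP}(\mathcal C)$ is solvable in polynomial time.*

*b) If $\mathcal C$ is semialgebraic and has a curved valley, then $\mathrm{IP}(\mathcal C)$ is NP-hard.*

*For a semialgebraic class it is decidable which case occurs.*

The last assertion follows from Tarski's theorem, since the existence of a curved valley is then a first-order sentence over the reals. Parts a) and b) are proved in Sections 3 and 4.

We use standard facts of real algebraic geometry [16, 17]. A *family* is a collection of sets $A_a$ defined by one fixed first-order formula over the reals, with rational coefficients and a vector $a$ of parameters. A family of maps is a family of graphs. The quantifiers of the formula can be eliminated once and for all. This gives the following for rational $a$ of length at most $L$, with constants depending only on the family.

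* (F1) If $A_a$ is a single nonzero number, its absolute value lies between $2^{-O(L)}$ and $2^{O(L)}$. A bounded $A_a$ lies in a cube of radius $2^{O(L)}$ about the origin.
* (F2) Emptiness of $A_a$ can be tested in polynomial time. If $A_a$ has an interior point, a rational one can be found in polynomial time. (Project the interior to the first axis, choose a rational value by root isolation, substitute it and repeat.)

Also, the number of connected components of $A_a$ is bounded over all real $a$. A semialgebraic function of one variable is piecewise analytic. If it is positive for small $t>0$, it is asymptotic to $ct^q$ as $t\to0$, with $c>0$ and $q$ rational.

LEMMA 1. *Suppose that $\mathcal C$ has no curved valley, and let $G\in\mathcal L_k$ be nonconstant. Then the local minimizers of $G$ in the interior of $B_k$ lie in a finite union of hyperplanes.*

PROOF. The set $Z$ of these minimizers is semialgebraic. Hence it is a finite disjoint union of connected semialgebraic analytic submanifolds [16]. The function $G$ is constant on each of them, since $\nabla G=0$ on $Z$. Suppose that some of them lie in no hyperplane, and among these choose $\Sigma$ of largest dimension $m$. Then $0<m<k$.

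The closure of any other piece $\Sigma'$ meets $\Sigma$ in a nowhere dense subset of $\Sigma$. If $\Sigma'$ lies in a hyperplane, this follows from analyticity. Otherwise it follows from $\dim(\overline{\Sigma'}\setminus\Sigma')<\dim\Sigma'\le m$. So $Z$ coincides with $\Sigma$ near some point $z\in\Sigma$. Subtract $G(z)$ from $G$. Near $z$ we then have $G\ge0$, and the zero set of $G$ is exactly $\Sigma$.

In suitable affine coordinates $\Sigma$ is, near $z$, the graph of an analytic map from an open subset of $\mathbf R^m$ to $\mathbf R^{k-m}$. Its first component is not affine on any open set. After moving $z$ slightly, that component has a nonzero second derivative along some line through the projection of $z$.

Restrict $G$ to the preimage of this line, which has dimension $k-m+1\ge2$. Take a small box about $z$, much shorter along the line than across it, and rescale it to $B_{k-m+1}$. This gives a limit with a curved valley, a contradiction. ∎

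## 3. Description of the algorithm for a class without curved valleys

Let $V$ be a linear space of bounded functions on a nonempty set $Q$, and let $c=(c_1,c_2,\dots)$ be a sequence of positive numbers. We call $Q$ *$c$-irreducible for $V$* if for every $N$ and all $h_1,\dots,h_N\in V$ there is a point $x\in Q$ with

$$|h_i(x)|\ge c_N\sup_Q|h_i|,\qquad i=1,\dots,N.\tag{3}$$

For affine functions this says that $Q$ cannot be covered by a few slabs that are thin relative to $Q$. We first show that the integer points of a bounded semialgebraic set can be covered by few irreducible subsets.

LEMMA 2. *Let $\varphi_1,\dots,\varphi_r$ be $C^r$ functions on a bounded interval $I$ of length $|I|>0$. Suppose that each Wronskian $W_j=W(\varphi_1,\dots,\varphi_j)$ is nowhere zero and that $\sup_I|W_j|\le\Lambda\inf_I|W_j|$. Let $h$ be a linear combination of the $\varphi_j$ with $|h|\le b$ at $2^{r-1}$ points of $I$ whose mutual distances are at least $\eta|I|$. Then $\sup_I|h|\le C(r,\Lambda,\eta)\,b$.*

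PROOF. For $r=1$ take $C=\Lambda$. For $r>1$ put $\psi_j=(\varphi_{j+1}/\varphi_1)'$. The classical identity
$$W(\psi_1,\dots,\psi_j)=W_{j+1}/\varphi_1^{\,j+1}$$
shows that $\psi_1,\dots,\psi_{r-1}$ satisfy the hypothesis with $\Lambda^{r+1}$ in place of $\Lambda$.

Put $u=h/\varphi_1$ and $b'=b/\inf_I|\varphi_1|$. Then $u'$ is a combination of the $\psi_j$, and $|u|\le b'$ at the given points. Group these points into consecutive pairs. The mean value theorem gives $2^{r-2}$ points, at mutual distances at least $\eta|I|$, where $|u'|\le2b'/(\eta|I|)$. By induction,
$$\sup_I|u|\le b'+|I|\sup_I|u'|\le b'\bigl(1+2C(r-1,\Lambda^{r+1},\eta)/\eta\bigr).$$
Multiplying by $\sup_I|\varphi_1|$ finishes the proof. ∎

LEMMA 3. *Let $A_a\subset\mathbf R^k$ be a family of sets and $\Phi_a:A_a\to\mathbf R^m$ a family of maps. There are a sequence $c$, depending only on $k$ and $m$, and a polynomial algorithm with the following property. Given a rational $a$ for which $A_a$ and $\Phi_a$ are bounded, it lists subsets $Q$ of $A_a$ that cover $A_a\cap\mathbf Z^k$ and are $c$-irreducible for the span of the components of $\Phi_a$. Each $Q$ belongs to one of finitely many families fixed in advance, and is given by rational parameters.*

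PROOF. We use induction on $k$; the case $k=0$ is trivial. Let $a$ have length $L$. Write $A=A_a$, $\Phi_a=(\varphi_1,\dots,\varphi_m)$ and $x=(x',y)$ with $y\in\mathbf R$.

Call $(x',y)\in A$ *regular* if the fibre of $A$ over $x'$ contains a neighbourhood of $y$ on which $\Phi_a(x',\cdot)$ is $C^m$. The set $A^*$ of the other points has finite fibres. At a regular point, for nonempty $J\subset\{1,\dots,m\}$, let $W_J$ be the Wronskian in $y$ of the functions $\varphi_j$, $j\in J$. For a vector $e=(e_J)\ge0$ put
$$A^e=\{x\text{ regular}:\ e_J\le|W_J(x)|\le2e_J\text{ for all }J\}.$$
These sets form a family with parameters $(a,e)$.

By (F1), at an integer point each $|W_J|$ is zero or lies between $2^{-O(L)}$ and $2^{O(L)}$. So $A\cap\mathbf Z^k$ is covered by $A^*$ and the sets $A^e$ in which each $e_J$ is $0$ or $2^j$ with $|j|=O(L)$. There are polynomially many of these sets.

Fix one of them. Its fibres have a bounded number of components, each a point or an interval. Fix an index $i$ up to this bound. Let $A'$ be the set of $x'$ whose fibre has at least $i$ components, and let $I(x')$ be the $i$-th component from the left. Put $\nu=2^{m-1}$, and let $y_1(x'),\dots,y_\nu(x')$ divide $I(x')$ into $\nu+1$ equal parts.

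We claim that there are constants $C_N$, depending only on $m$ and $N$, such that all $h,h_1,\dots,h_N$ in the span of the $\varphi_j$ satisfy:

(i) $\sup_{I(x')}|h(x',\cdot)|\le C_1\max_j|h(x',y_j(x'))|$;

(ii) at some $y\in I(x')$ we have $|h_s(x',y)|\ge C_N^{-1}\sup_{I(x')}|h_s(x',\cdot)|$ for $s=1,\dots,N$.

This is clear if $I(x')$ is a point, or if all $\varphi_j$ vanish on it. Otherwise choose a chain $J_1\subset\dots\subset J_r$ with $|J_j|=j$ and $e_{J_j}>0$ that cannot be prolonged. On $I(x')$ the Wronskian $W_{J_r}$ is nowhere zero, while $W_{J_r\cup\{j\}}\equiv0$ for $j\notin J_r$. Hence every $\varphi_j$ solves the linear differential equation of order $r$ whose solutions are spanned by the functions indexed by $J_r$. These functions, taken in the order of the chain, satisfy Lemma 2 with $\Lambda=2$.

Let $C_N\ge1$ be at least the constant of that lemma for $\eta=1/(N\nu+1)$ and all $r\le m$. Then (i) holds. For (ii), divide $I(x')$ into equal parts by $N\nu$ points. By Lemma 2 each $h_s$ violates the inequality at no more than $\nu-1$ of these points, so some point serves for all $s$.

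Now apply the induction hypothesis to $A'$ and the map
$$\Phi'(x')=\bigl(\Phi_a(x',y_1(x')),\dots,\Phi_a(x',y_\nu(x'))\bigr)\in\mathbf R^{m\nu}.$$
Let $c'$ be the resulting sequence. For each listed set $Q'$ we list
$$Q=\{(x',y):x'\in Q',\ y\in I(x')\}.$$
Taken over all choices made above, these sets cover $A\cap\mathbf Z^k$. They belong to finitely many families and are produced in polynomial time.

It remains to check (3). Given $h_1,\dots,h_N$, property (i) provides indices $j(s)$ such that the functions $h'_s(x')=h_s(x',y_{j(s)}(x'))$ satisfy
$$\sup_{Q'}|h'_s|\ge C_1^{-1}\sup_Q|h_s|.$$
They lie in the span of the components of $\Phi'$. So there is $x'\in Q'$ with $|h_s'(x')|\ge c'_N\sup_{Q'}|h'_s|$ for all $s$. Applying (ii) over this $x'$ gives (3) with $c_N=c'_N/(C_1C_N)$. ∎

For a convex set $K$ write $K^+=K+(K-K)$. The next lemma comes from the construction in [5].

LEMMA 4. *For fixed $k$, the integer points of a rational polytope $P\subset\mathbf R^k$ can be covered in polynomial time by rational simplices $\Delta$, possibly of lower dimension, with $\Delta^+\subset P$.*

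PROOF. Write $P=\{x:s_i(x)\ge0\text{ for all }i\}$, where the $s_i$ are affine with integer coefficients. Form the arrangement of the hyperplanes $s_i=0$ and $s_i=2^j$, with $j\ge0$ up to a polynomial bound for $\log_2\max_Ps_i$. It has polynomially many faces.

Keep the closed faces on which each $s_i$ is either identically zero or confined to one interval $[2^j,2^{j+1}]$, and triangulate them. They cover $P\cap\mathbf Z^k$. For $x,y,z$ in one such face, $s_i(x+y-z)=s_i(x)+s_i(y)-s_i(z)\ge0$. ∎

The absence of curved valleys is used only in the following lemma.

LEMMA 5. *Suppose that $\mathcal C$ has no curved valley. For each $1\le k\le n$ and each sequence $c$ there is $\kappa\in(0,1]$ with the following property. Let $(F,\Omega)\in\mathcal C$, let $T:\mathbf R^k\to\mathbf R^n$ be affine, and let $H=F\circ T-\tau$ with $\tau\in\mathbf R$. Let $Q\subset\{H\le0\}$ be bounded and $c$-irreducible for affine functions. Suppose that its closed convex hull $K$ has an interior point and that $T(K^+)\subset\Omega$. Then $K^+\cap\{H\le0\}$ contains a translate of $\kappa K$.*

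PROOF. Suppose that $(H_j,Q_j,K_j)$ is a counterexample for $\kappa=1/j$. Clearly $H_j\not\equiv0$. The statement is affine invariant, so by John's theorem [18] we may assume $U\subset K_j\subset kU$, where $U$ is the Euclidean unit ball. Then $K_j^+\supset K_j+2U$.

Divide $H_j$ by the norm of its coefficient vector. Along a subsequence, $H_j\to G\not\equiv0$, and $\overline{Q_j}$ converges to a compact set $Q_\infty$ in the Hausdorff metric. We have $G\le0$ on $Q_\infty$.

Let $z\in Q_\infty$. For large $j$ the cube $z+k^{-1}B_k$ lies in $K_j^+$, so $G(z+k^{-1}x)$ belongs to $\mathcal L_k$. Moreover $G\ge0$ on this cube. Otherwise $H_j<0$ on a fixed ball inside the cube for all large $j$, and that ball eventually contains a translate of $K_j/j$.

Hence $G$ vanishes on $Q_\infty$ and is nonconstant, and every point of $Q_\infty$ is a local minimizer of $G$. The interiors of finitely many of the cubes cover $Q_\infty$. By Lemma 1, $Q_\infty$ is covered by hyperplanes $\ell_1=0,\dots,\ell_N=0$.

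On the other hand, (3) gives points $x_j\in Q_j$ with
$$|\ell_i(x_j)|\ge c_N\sup_{K_j}|\ell_i|\ge c_N\sup_U|\ell_i|>0,\qquad i=1,\dots,N.$$
An accumulation point of the $x_j$ lies in $Q_\infty$ and on none of the hyperplanes. This is a contradiction. ∎

We recall the flatness theorem [18]. There is a constant $\omega_k$ such that a convex body $K\subset\mathbf R^k$ contains an integer point whenever $\max_K v\cdot x-\min_K v\cdot x>\omega_k$ for all nonzero $v\in\mathbf Z^k$. Take $c$ from Lemma 3 with $m=k+1$, take $\kappa$ from Lemma 5, and fix an integer
$$w_k\ge\max\{k,\ 2k^2\omega_k/\kappa\}.$$

The following algorithm receives a polytope $P\subset\mathbf R^k$, $k\le n$, and $H=F\circ T-\tau$ with $T(P)\subset\Omega$, all rational. It decides whether $H(x)\le0$ for some $x\in P\cap\mathbf Z^k$.

ALGORITHM 1.

*Initialization.* If $k=0$, answer directly. Otherwise construct the simplices $\Delta$ of Lemma 4. For each of them apply Lemma 3 to the set $\{x\in\Delta:H(x)\le0\}$ and the map $\Phi(x)=(1,x)$.

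*Iteration for each listed set $Q$, with closed convex hull $K$:*

1. Find a rational point $z$ and an invertible rational matrix $M$ such that $K\subset z+MB_k$ and
$$|\det M|\le1\quad\text{or}\quad z+\tfrac1{4k^2}MB_k\subset K.\tag{4}$$
2. Find a nonzero $v\in\mathbf Z^k$ minimizing $\|M^{\mathsf T}v\|_1$. If the minimum exceeds $w_k$, answer YES and stop.
3. For each integer $j$ with $|j-v\cdot z|\le w_k$, parametrize the integer points of the hyperplane $v\cdot x=j$ by $\mathbf Z^{k-1}$. Call the algorithm on the restrictions of $P$ and $H$ to this hyperplane. If a call answers YES, answer YES and stop.

If no iteration answers YES, answer NO.

THEOREM 2. *If $\mathcal C$ has no curved valley, Algorithm 1 is correct and runs in polynomial time.*

PROOF. By Carathéodory's theorem, the pairs $(z,M)$ allowed in Step 1 form a member of one of finitely many families. We check that this set has an interior point.

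If $K$ has no interior, enclose it in the interior of a sufficiently thin parallelepiped. Otherwise John's theorem gives $z+M_0U\subset K\subset z+kM_0U$. Then $M=2kM_0$ satisfies both inclusions with a factor two to spare. So Step 1 takes polynomial time by (F2). Step 2 is a linear integer problem in fixed dimension [3].

Suppose that Step 2 answers YES. If $|\det M|\le1$, Minkowski's theorem would give a nonzero integer $v$ with $\|M^{\mathsf T}v\|_1\le k$. So the second alternative in (4) holds. The width of $\kappa K$ in every nonzero integer direction then exceeds $\kappa w_k/(2k^2)\ge\omega_k$. Since $K^+\subset\Delta^+\subset P$, Lemma 5 gives a translate of $\kappa K$ inside $P\cap\{H\le0\}$. By the flatness theorem it contains an integer point, so the answer is right.

If Step 2 does not answer YES, every integer point of $Q$ lies on one of the hyperplanes of Step 3. The sets $Q$ cover all integer solutions, so correctness follows by induction on $k$.

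Each call makes polynomially many calls of polynomial size, and the depth is at most $n$. ∎

After clearing denominators, the objective in (1) takes integer values of polynomial length. Bisection on $\tau$ finds the optimal value, and bisection on each coordinate then finds an optimal point. This proves Theorem 1 a).

REMARK 1. The result is one of complexity theory. The degree of the polynomial bound grows very quickly with $n$, and the constant $\kappa$ comes from a compactness argument.

## 4. NP-hardness of the problem for a class with a curved valley

Manders and Adleman [12] proved that the following problem is NP-complete: given positive integers $\alpha,\beta,\gamma$ with $\gamma\ge2$, decide whether there is an integer $x$ with

$$1\le x<\gamma,\qquad x^2\equiv\alpha\pmod\beta.\tag{5}$$

As in [11], we regard (5) as a search for a lattice point on a parabola. The difficulty is that a general valley is not a parabola, need not lie in a plane, and may have walls of different steepness.

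Write the points of $B_k$ as $(s,r,w)$ with $w\in B_{k-2}$; for $k=2$ the variable $w$ is absent. For a polynomial $H$ and $0<\eta\le1$ put
$$m_1(H)=\max_{|s|\le1}\ \min_{w}H(s,s^2,w),$$
$$m_2(H,\eta)=\min\{H(s,r,w):(s,r,w)\in B_k,\ |r-s^2|\ge\eta\}.$$
Both quantities are continuous in the coefficients of $H$.

LEMMA 6. *Let $G$ have a curved valley. For every $\eta\in(0,1]$ there are an affine map $A$ of $B_k$ into itself and a number $\tau$ such that $H=G\circ A-\tau$ satisfies*

$$m_1(H)<0<m_2(H,\eta).\tag{6}$$

PROOF. The function $g(s,r)=\min_wG(s,r,w)$ is continuous, semialgebraic and nonnegative on $B_2$. It vanishes exactly when $r=h(s)$. So for each $s$ there are positive rationals $q_+,q_-$ and an integer $C\ge1/(1-\max|h|)$ such that

$$C^{-1}t^{q_\pm}\le g(s,h(s)\pm t)\le Ct^{q_\pm}\qquad(0\le t\le1/C).\tag{7}$$

For given $(q_+,q_-,C)$ the set of $s$ satisfying (7) is closed, and there are countably many triples. By Baire's theorem one triple serves on a whole neighbourhood of some $s_0\in(-1,1)$. Replacing $r$ by $-r$ if necessary, assume $q:=q_+\ge q_-$. On that neighbourhood we have
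$$g(s,h(s)+t)\ge C^{-1}|t|^q\qquad(|t|\le1/C).$$

Choose $D>0$ such that, for small $\rho>0$, the function $h$ differs from its second Taylor polynomial at $s_0$ by at most $D\rho^3$ on $[s_0-\rho,s_0+\rho]$. Define
$$A(s,r,w)=\Bigl(s_0+\rho s,\ \ h(s_0)+h'(s_0)\rho s+\tfrac12h''(s_0)\rho^2r+D\rho^3,\ \ w\Bigr).$$
For small $\rho$ this maps $B_k$ into itself. Its second coordinate equals $h(s_0+\rho s)+t$, where
$$t=\tfrac12h''(s_0)\rho^2(r-s^2)+e,\qquad0\le e\le2D\rho^3.$$
In particular $|t|\le1/C$ for small $\rho$.

If $r=s^2$, then $t=e\ge0$, and (7) gives
$$\min_wG\circ A\le C(2D\rho^3)^q.$$
If $|r-s^2|\ge\eta$ and $\rho$ is small, then for every $w$
$$G\circ A\ge C^{-1}\bigl(\tfrac14|h''(s_0)|\eta\rho^2\bigr)^q.$$
For small $\rho$ the second bound exceeds the first, and any $\tau$ strictly between them will do. ∎

THEOREM 3. *If a semialgebraic class $\mathcal C$ has a curved valley, then $\mathrm{IP}(\mathcal C)$ is NP-hard.*

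PROOF. Let $G\in\mathcal L_k$ have a curved valley. Let $Y_\eta$ be the set of triples $(\theta,T,\tau)$ such that $T:\mathbf R^k\to\mathbf R^n$ is an injective affine map, $T(B_k)\subset\Omega_\theta$, and $H=F(\theta,\cdot)\circ T-\tau$ satisfies (6). The sets $Y_\eta$ form a family with parameter $\eta$. They are open, because the domain of the class is open and $B_k$ is compact.

They are also nonempty. The polynomial supplied by Lemma 6 belongs to $\mathcal L_k$, so (6) holds for a nearby polynomial of the form (2). Divide the latter by $\lambda$ and perturb $T$ to make it injective.

Given an instance of (5), put $\eta=\gamma^{-2}$. By (F2) we find a rational point of $Y_\eta$ in polynomial time. Let $L$ be its length and $H$ the corresponding polynomial. By (F1), $m_1(H)\le-2^{-O(L)}$, and the gradient of $H$ on $B_k$ is bounded by $2^{O(L)}$. So we can compute $\delta=2^{-j}$, with $j=O(L)$, such that for every $s\in[-1,1]$ some $w\in B_{k-2}\cap\delta\mathbf Z^{k-2}$ satisfies $H(s,s^2,w)<0$.

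Substitute
$$s=x_1/\gamma,\qquad r=(\alpha+\beta x_2)/\gamma^2,\qquad w=\delta(x_3,\dots,x_k),$$
and impose $(s,r,w)\in B_k$ and $1\le x_1\le\gamma-1$.

If $x_1$ solves (5), we can choose an integer $x_2$ with $r=s^2$, and then integers $x_3,\dots,x_k$ with $H<0$. Conversely, at a feasible integer point with $H\le0$, inequality (6) gives $|\alpha+\beta x_2-x_1^2|<1$, so $x_1$ solves (5).

Finally, complete the composite affine map to an invertible rational map of $\mathbf R^n$, and impose $x_{k+1}=\dots=x_n=0$. We obtain an instance of (1) whose value is at most $\tau$ exactly when (5) is solvable. ∎

This completes the proof of Theorem 1.

## 5. Minimizing the product of positive convex polynomials

Curved valleys can often be excluded by looking only at lines. Say that $F$ has a *W-pattern in $\Omega$* if some segment contained in $\Omega$ has points $z_1,\dots,z_5$, in this order, with

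$$\min\{F(z_1),F(z_3),F(z_5)\}>\max\{F(z_2),F(z_4)\}.\tag{8}$$

COROLLARY 1. *Let $n$ and $d$ be fixed. If no $(F,\Omega)\in\mathcal C$ has a W-pattern, then $\mathrm{IP}(\mathcal C)$ is solvable in polynomial time.*

PROOF. Suppose that a limit $G$ has a curved valley. Take two points $z_2,z_4$ of the valley in the interior of the cube. Since $h''\ne0$, the line through them meets the valley nowhere else. So $G$ has a W-pattern in the cube. The strict inequality (8) persists for a nearby polynomial of the form (2), and yields a W-pattern of $F$ in $\Omega$. Hence there is no curved valley, and Theorem 1 a) applies. ∎

Quasiconvex, quasiconcave and cubic polynomials have no W-pattern, so they are all covered by this one statement.

Now fix $n\ge2$, $p\ge2$ and integers $d_1\ge\dots\ge d_p\ge1$. Consider

$$\min\{f_1(x)\cdots f_p(x)\ :\ x\in P\cap\mathbf Z^n\},\tag{9}$$

where $P$ is a rational polytope and each $f_i$ is a rational polynomial of degree at most $d_i$, positive and convex on $P$.

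THEOREM 4. *a) If $d_1\le3$ and $d_2=1$, problem (9) is solvable in polynomial time. Convexity is not needed here.*

*b) In all other cases problem (9) is NP-hard. This holds even if $n=2$, $P$ is a rectangle with sides parallel to the axes, and the factors are separable and convex on $\mathbf R^2$.*

PROOF. a) Suppose that $F=f_1\cdots f_p$ has a W-pattern in $P$. Choose $\tau$ strictly between the two sides of (8); then $\tau>0$. Along the segment, the function
$$E=f_1-\frac{\tau}{f_2\cdots f_p}$$
has signs $+,-,+,-,+$ at $z_1,\dots,z_5$. Its fourth divided difference at these points is positive, so its fourth derivative is positive somewhere on the segment.

However,
$$\frac1{f_2\cdots f_p}=\int_{(0,\infty)^{p-1}}\exp(-t_2f_2-\dots-t_pf_p)\,dt_2\cdots dt_p .$$
The exponent is affine along the segment, so this function has a nonnegative fourth derivative there. The fourth derivative of $f_1$ is zero. Hence $E^{(4)}\le0$, a contradiction. Corollary 1 now applies, with $\Omega=P$.

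b) Superfluous factors can be set equal to $1$ and superfluous variables to $0$. So it suffices to treat the degrees $(2,2)$ and $(4,1)$ in the plane. Put $y=u+v$ and $z=u-v$. Give $u$ and $y$ weight $1$, and $z$ weight $2$. This is consistent, because $y=2u-z$.

For the degrees $(2,2)$ take
$$f=1+u+v+\tfrac12(3u^2+v^2),\qquad g=1-u-v+\tfrac12(u^2+3v^2).$$
These equal $1+\frac12(y^2+z^2)\pm y(1+\frac12z)$, and therefore
$$fg=1+\bigl(z-\tfrac12y^2\bigr)^2+\tfrac14z^2(y^2+z^2).$$

For the degrees $(4,1)$ take
$$f=1-u-v+2u^2+2v^2-8u^3+52u^4,\qquad g=1+u+v.$$
Here $f$ is convex, since $4-48u+624u^2>0$. Up to terms of weight at least $5$,
$$f=(1-y+y^2-y^3+y^4)+\bigl(z-\tfrac32y^2\bigr)^2 .$$
Hence $fg=1+(z-\frac32y^2)^2$ up to such terms.

In both cases the factors are separable and convex, and
$$fg=1+N^2+R,\qquad N=z-\lambda u^2,$$
where $\lambda=2$ or $\lambda=6$, and $R$ is a combination of monomials $u^iN^j$ with $i+2j\ge5$. Near the origin the monomials with $j\ge2$ are $o(N^2)$. Those with $j=1$ are $O(|u|^3|N|)$, and those with $j=0$ are $O(|u|^5)$. So there are a constant $C$ and a neighbourhood $V$ of the origin on which both factors are positive and

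$$|R|\le\tfrac12N^2+C|u|^5.\tag{10}$$

Given an instance of (5), put $S=C_0(\gamma^5+\alpha)$, where $C_0$ is a large integer constant, and $\varepsilon=1/(\lambda\beta S)$. Substitute
$$u=\varepsilon x_1,\qquad v=\lambda\varepsilon^2(\beta x_2-\alpha),$$
which preserves separability and convexity. Let $P$ be the rectangle
$$1\le x_1\le\gamma-1,\qquad|x_2|\le2S\gamma .$$
On $P$ we have $|u|,|v|\le3\gamma/S$. For large $C_0$, therefore, $(u,v)\in V$ and $C|u|^5\le\varepsilon^4/8$. Furthermore,
$$N=\lambda\varepsilon^2\bigl(\alpha+\beta(Sx_1-x_2)-x_1^2\bigr).$$

At an integer point, either $N=0$ or $N^2\ge\varepsilon^4$. By (10), $fg\le1+\varepsilon^4/8$ in the first case and $fg\ge1+3\varepsilon^4/8$ in the second.

If $N=0$ at an integer point of $P$, then $x_1$ solves (5). Conversely, if $x_1$ solves (5), then $x_2=Sx_1-(x_1^2-\alpha)/\beta$ is an integer with $|x_2|\le2S\gamma$, and it makes $N=0$. Thus the optimal value of (9) decides (5). ∎

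The integer points of a rectangle form a supermatroid of the tree type. Theorem 4 therefore settles the complexity of the test problem of [1].

COROLLARY 2. *Minimizing the product of two positive separable convex quadratic functions over a supermatroid of the tree type is NP-hard, already for two variables.*

Finally, Theorem 1 also applies to some classes that do contain W-patterns.

COROLLARY 3. *For every fixed degree, a separable polynomial $f(x_1)+g(x_2)$, convex or not, can be minimized in polynomial time over the integer points of a rational convex polygon.*

PROOF. For invertible $T$, each polynomial (2) is annihilated by $\partial_a\partial_b$ for some unit vectors $a,b$. By compactness the same holds for every $G\in\mathcal L_2$, where now $a$ and $b$ may be parallel.

In suitable linear coordinates, $G$ is therefore $\phi(s)+\psi(r)$ or $\phi(s)+r\psi(s)$. In either case, if $G$ is nonconstant, its critical points lie on finitely many lines. A curved valley would supply infinitely many critical points, at most two on each line. So the class has no curved valley, and Theorem 1 a) applies. ∎

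## REFERENCES

[1] Nguyen Duc Nghia, Do Duy Chinh and Pham Canh Duong, *Minimizing the product of two discrete convex functions*, Acta Math. Vietnam. **20** (1995), no. 2.

[2] T. Matsui, *NP-hardness of linear multiplicative programming and related problems*, J. Global Optim. **9** (1996), 113–119.

[3] H. W. Lenstra, Jr., *Integer programming with a fixed number of variables*, Math. Oper. Res. **8** (1983), 538–548.

[4] L. Khachiyan and L. Porkolab, *Integer optimization on convex semialgebraic sets*, Discrete Comput. Geom. **23** (2000), 207–224.

[5] W. Cook, M. Hartmann, R. Kannan and C. McDiarmid, *On integer points in polyhedra*, Combinatorica **12** (1992), 27–37.

[6] A. Del Pia and R. Weismantel, *Integer quadratic programming in the plane*, Proc. ACM–SIAM Symposium on Discrete Algorithms, 2014, 840–846.

[7] A. Del Pia, R. Hildebrand, R. Weismantel and K. Zemmer, *Minimizing cubic and homogeneous polynomials over integers in the plane*, Math. Oper. Res. **41** (2016), 511–530.

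[8] C. Ari and R. Hildebrand, *Bounded integer quadratic programming through parallelepiped covers and discrete convic optimization*, arXiv:2609.17889, 2026.

[9] L. Wei, *Cubic optimization over three nonnegative integers is NP-hard*, arXiv:2611.07269, 2026.

[10] *Hidden convexity via symmetric displacement covers: mixed-integer quadratic programming and integer cubic programming in fixed dimension*, preprint, cited in R. Hildebrand, arXiv:2610.29573, 2026.

[11] J. A. De Loera, R. Hemmecke, M. Köppe and R. Weismantel, *Integer polynomial optimization in fixed dimension*, Math. Oper. Res. **31** (2006), 147–153.

[12] K. L. Manders and L. Adleman, *NP-complete decision problems for binary quadratics*, J. Comput. System Sci. **16** (1978), 168–184.

[13] Y. Yomdin, *Analytic reparametrization of semi-algebraic sets*, J. Complexity **24** (2008), 54–76.

[14] S. Dendrinos and J. Wright, *Fourier restriction to polynomial curves I: a geometric inequality*, Amer. J. Math. **132** (2010), 1031–1076.

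[15] G. Pólya, *On the mean-value theorem corresponding to a given linear homogeneous differential equation*, Trans. Amer. Math. Soc. **24** (1922), 312–324.

[16] J. Bochnak, M. Coste and M.-F. Roy, *Real algebraic geometry*, Springer, Berlin, 1998.

[17] S. Basu, R. Pollack and M.-F. Roy, *Algorithms in real algebraic geometry*, 2nd ed., Springer, Berlin, 2006.

[18] A. Barvinok, *A course in convexity*, Amer. Math. Soc., Providence, 2002.
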